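# The price of an unknown variance in oracle inequalities for shifts on phylogenies

Claude

*Autonomous unpublished manuscript*

**Summary.** A trait evolves on a binary ultrametric tree with $n$ tips, as a shifted Brownian motion or Ornstein–Uhlenbeck process with known selection strength and unknown variance. Bastide, Mariadassou and Robin proved an oracle inequality for this model, for numbers of shifts $K$ up to order $n/\log n$. We determine how far it can be improved. Put $d=n-1-K$. On every such tree, one estimator satisfies an oracle inequality in Mahalanobis loss for all $K\ge1$ with $d\ge\log^2n$, with leading constant of order $(n/d)^5$ and remainder of order $K\log(en/K)\{1+(n/d)^4/\log d\}$. Both orders are optimal among estimators that halve the risk of the raw data whenever the number of shifts is at most a small fixed fraction of $n$. This lower bound holds for every topology, under a growth condition on node ages that Yule and coalescent trees meet with high probability. A comb shows that the condition cannot be dropped. Up to constants, the factor $(n/d)^4$ is the number of identifiable shift scenarios raised to the power $2/d$.

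## 1 Introduction

### 1.1 Motivations: Shifts or Noise?

A dispersed set of trait values can be explained by strong random fluctuations and few adaptive shifts, or by weak fluctuations and many shifts. When the variance is unknown, the data must decide between the two.

Bastide et al. (2017) make this decision with a penalized likelihood. Their penalty rests on an identifiability result: on a binary tree, the allocations of $K$ shifts produce only
$$|\mathcal S_K^{PI}|=\binom{2n-2-K}{K}$$
distinct parsimonious models. For small $K$, this is barely less than the number $\binom{2n-2}{K}$ of allocations. For large $K$ it is far less. With $d=n-1-K$ residual degrees of freedom,
$$|\mathcal S_K^{PI}|^{2/d}=\binom{n-1+d}{2d}^{2/d}\asymp\Big(\frac nd\Big)^4. \tag{1.1}$$
We show that on most trees this quantity governs the best possible oracle inequality, whatever the estimation method.

### 1.2 Oracle Inequalities on a Tree

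The tip values are $Y=s+\gamma E$, where $E\sim\mathcal N(0,V)$. The matrix $V$ is known, while $s\in\mathbb R^n$ and $\gamma>0$ are not. Let $\Theta_K$ be the set of mean vectors obtainable with at most $K$ shifts. Write
$$\|x\|^2=x^TV^{-1}x,\qquad \beta_K(s)=\min_{x\in\Theta_K}\|s-x\|,\qquad \psi(K)=(K+1)\log\frac{en}{K+1}.$$
The function $\psi$ increases from $\log(en)$ to $\psi(n-1)=n$. For finite $a$ and $b$, an estimator $\hat s$ *satisfies* $\mathrm O_K(a,b)$ if
$$\mathbb E\|\hat s-s\|^2\le a\,\beta_K(s)^2+b\,\gamma^2\qquad\text{for all }s\in\mathbb R^n,\ \gamma>0 .$$
We call $a$ the leading constant and $b$ the remainder.

The raw data $\hat s=Y$ satisfy $\mathrm O_K(0,n)$ for every $K$, but gain nothing when shifts are few. A lower bound must exclude this estimator. We say that $\hat s$ is *useful on* $\Theta_k$ if its risk is at most $n\gamma^2/2$ for all $s\in\Theta_k$ and $\gamma>0$.

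### 1.3 Scope of this article

**State of the Art.** Proposition 4.1 of Bastide et al. (2017) gives a bounded leading constant and a remainder of order $(K+2)\log n$, for $K$ up to order $n/\log n$. It derives from the theory of Baraud et al. (2009). With a known variance, penalization gives a remainder of order $\psi(K)$ for all $K$, and this order is optimal for independent coordinates (Birgé and Massart, 2001).

The closest lower bound is that of Verzelen (2012). He showed that adaptation to both sparsity and variance is impossible for some regression designs with $p$ columns, when $K\log(p/K)$ is much larger than $n$. Like his, our argument uses a signal that imitates noise. His regime never occurs on a tree, where $p=2n-2$.

Fourier methods are known to gain logarithmic factors when estimating a Gaussian null distribution (Cai and Jin, 2010; Comminges et al., 2021; Kotekal and Gao, 2024) or testing sparsity (Carpentier and Verzelen, 2019). We borrow from these works the matching of characteristic functions near the origin, and the use of deconvolution. They treat independent observations that share one null mean, and the variance rates of Kotekal and Gao concern fewer than $n/2$ outliers. Here the observations are correlated, and the information on $\gamma$ may lie in a few unknown pairs of tips, each with its own mean.

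**Our contribution.** We prove that the optimal coefficients are
$$a\asymp\Big(\frac nd\Big)^5,\qquad b\asymp\psi(K)\Big\{1+\frac{(n/d)^4}{\log(ed)}\Big\},\qquad K\ge1,\quad d\ge\log^2n. \tag{1.2}$$
The upper bound holds on every binary ultrametric tree (Theorem 4.1). The lower bound holds on *tame* trees (Definition 3.1), for estimators useful on $\Theta_{\lfloor\kappa n\rfloor}$ with $\kappa>0$ fixed (Theorem 3.1). On arbitrary binary ultrametric trees we prove the lower bound with exponents $3$ and $2$ in place of $5$ and $4$. A comb attains these smaller exponents (Proposition 5.1).

We also analyse the criterion of Bastide et al. with its bound on $K$ lifted (Proposition 4.1). It is rate optimal up to any fixed fraction of $n$ smaller than one, and it attains the leading constant in (1.2) throughout. The remainder we obtain for it lacks the divisor $\log(ed)$. We gain this factor with a different estimator, which is a theoretical device: we claim neither good numerical constants nor fast computation.

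**Outline.** Section 2 describes the models through pairs of tips with equal means. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 treats the comb.

## 2 Statistical Modeling

### 2.1 Probabilistic Model

The tree is rooted, binary and ultrametric, with positive branch lengths. Let $h_v$ be the age of node $v$, and $i\wedge j$ the most recent common ancestor of tips $i$ and $j$. The two processes are described by transformed ages $w_v$.

- For the Brownian motion with a fixed root, $w_v=h_v$ and $V_{ij}=w_{\rm root}-w_{i\wedge j}$.
- For the Ornstein–Uhlenbeck process with a stationary root and selection strength $\alpha$, $w_v=1-e^{-2\alpha h_v}$ and $V_{ij}=1-w_{i\wedge j}$.

In both cases $E_i$ can be written as a root term plus independent increments along the branches above $i$. The branch ending at $v$ has variance $w_{\mathrm{pa}(v)}-w_v$. Thus $E=MZ$, where $Z$ is a standard Gaussian vector indexed by the branches and the root.

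In both cases $\Theta_K$ consists of the tip values of functions on the nodes that change across at most $K$ branches (Bastide et al., 2017, Lemma 2.1).

Throughout, $d=n-1-K$. The letters $c$ and $C$ denote positive constants, universal unless a dependence is stated. We assume that $n$ exceeds a universal constant.

### 2.2 Tied Pairs Point of View

For a pair $p=\{i,j\}$ of distinct tips, taken in a fixed order, set
$$r_{ij}=\sqrt{2w_{i\wedge j}},\qquad t_p(x)=\frac{x_i-x_j}{r_{ij}}.$$
The pair is *tied* in $x$ if $t_p(x)=0$. We have $t_p(Mz)=u_p\cdot z$, where $u_p$ is a Euclidean unit vector supported on the path from $i$ to $j$.

Pairs are *disjoint* if their paths share no branch. Their vectors $u_p$ are then orthogonal, so their contrasts are independent, as used by Ho and Ané (2013). Since $\|x\|=\min\{|z|:Mz=x\}$, any set $F$ of disjoint pairs satisfies
$$\sum_{p\in F}t_p(x)^2\le\|x\|^2. \tag{2.1}$$

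**Lemma 2.1 (Shifts and Ties).**

1. Any set of $l$ tips contains $\lfloor l/2\rfloor$ disjoint pairs.
2. If $F$ is a set of $d$ disjoint pairs, then $\beta_K(x)^2\le\sum_{p\in F}t_p(x)^2$.
3. Partition the tree into $J$ connected pieces. Every $x\in\Theta_K$ has at least $(d+1-J)/2$ disjoint tied pairs, each lying within a piece.

*Proof.* (1) Choose $\lfloor l/2\rfloor$ pairs with distinct endpoints and least total path length. If two paths shared a branch, exchanging partners would shorten the total.

(2) Subtracting $M\sum_{p\in F}t_p(x)u_p$ from $x$ ties every pair of $F$. The subtracted vector has squared norm at most $\sum_Ft_p(x)^2$. Nodes have degree at most three, so the $d$ paths share no node. With the $n-2d$ other tips, they form $n-d$ disjoint connected sets. Extend these to a partition of the tree into connected parts. The parts are joined by $n-d-1=K$ branches, so the corrected vector lies in $\Theta_K$.

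(3) Delete the shifted branches and the branches between pieces. At most $K+J$ components remain, and $x$ is constant on the tips of each. Applying (1) in each component gives at least $(n-K-J)/2$ pairs. ∎

**Lemma 2.2 (Cutting a Tree).** Mark some tips and let $m\ge1$ be an integer. The tree can be partitioned into connected pieces with fewer than $2m$ marked tips each, so that at most one piece has fewer than $m$.

*Proof.* Detach the subtree of a lowest node having at least $m$ marked descendants. Repeat for as long as such a node exists. ∎

## 3 Lower Bounds for All Estimators

### 3.1 Statement of the Bounds

Let $h_{(1)}\ge\dots\ge h_{(n-1)}$ be the ages of the internal nodes.

**Definition 3.1 (Tame Tree).** For $B\ge1$, the tree is *$B$-tame* if $h_{(j)}\le B(n/j)^B\,h_{(\lfloor n/2\rfloor)}$ for all $j\le n/2$.

This condition involves neither the topology nor $\alpha$.

**Example 3.1 (Yule and Coalescent Trees).** In these models $h_{(j)}$ is a sum of independent exponential variables indexed by $i=j+1,\dots,n$, with rates proportional to $i$ and to $i(i-1)$ respectively. Let $\bar h=\mathbb Eh_{(\lfloor n/2\rfloor)}$. In both models $\mathbb Eh_{(j)}\le C(n/j)\bar h$.

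By Chebyshev's inequality, $h_{(\lfloor n/2\rfloor)}\ge\bar h/2$ except with probability $C/n$. By Markov's inequality, $h_{(j)}\le(B/8)(n/j)^2\bar h$ for all powers of two $j\le n/2$, except with probability $C/B$. By monotonicity in $j$, for $B\ge2$ the tree is $B$-tame with probability at least $1-C/B-C/n$.

**Theorem 3.1 (Lower Bounds).** Let $1\le K\le n-2$ and $0\le k\le n-1$. If $\hat s$ is useful on $\Theta_k$ and satisfies $\mathrm O_K(a,b)$, then
$$a\ge c\,\frac nd\,(1+\rho),\qquad b\ge c\,\psi(K)\Big\{1+\frac{\rho}{\log(ed)}\Big\}, \tag{3.1}$$
where we may take

- (a) $\rho=(n/d)^2$ on every tree;
- (b) $\rho=(k/d)^4$ on every $B$-tame tree;
- (c) $\rho=(n/d)^4$ if at least $n/B$ tips $i$ have $w_{\mathrm{pa}(i)}\ge w_{\rm root}/B$.

The constant $c$ is universal in (a), and depends only on $B$ in (b) and (c). The bound on $b$ uses $\mathrm O_K(a,b)$ only for $s\in\Theta_K$.

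Cases (a) and (c) allow $k=0$, so the estimator need only be useful when there is no shift. The proof occupies the rest of this section.

The idea is to cut the tree into about $d$ pieces. Each piece contains about $N=(n/d)^2$ pairs, so pure noise brings one of their contrasts within $1/N$ of zero. We turn these near ties into exact ties, in such a way that noise of size $\sqrt{\log(ed)}/N$ conceals the change. The difficulty is that the pairs overlap, so they cannot be treated one at a time.

### 3.2 The Case of a Known Variance

**Proposition 3.1 (Minimax Risk on Any Tree).** For $1\le K\le n-1$ and fixed $\gamma$, every estimator has $\sup_{s\in\Theta_K}\mathbb E\|\hat s-s\|^2\ge c\,\psi(K)\gamma^2$.

*Proof.* In the representation of Section 2.1, the precision matrix of the random node values has nonpositive off-diagonal entries. Eliminating a variable preserves this property, so $V^{-1}$ has it too. The Gram matrix of the normalized coordinate vectors $x_i=e_i/\|e_i\|$ is therefore $\mathrm{Id}-W$, where $W$ has nonnegative entries and a zero diagonal. Positive definiteness gives $\sum_{ij}W_{ij}\le n$.

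A uniformly random principal submatrix of $W$ of order $\lceil n/4\rceil$ has expected average row sum at most $1/4$. Fix one that achieves this bound, and discard the indices whose row sums exceed $1/2$. We obtain a set $I$ with $|I|\ge n/8$ whose Gram matrix $\Gamma$ has its spectrum in $[1/2,3/2]$.

Take $s=\sum_{i\in I}\theta_ix_i$, where $\theta$ has at most $K'=\min(K,|I|)$ nonzero entries. Then $s\in\Theta_K$. A sufficient statistic has law $\mathcal N(\theta,\gamma^2\Gamma^{-1})$, which can be simulated by adding noise to $\mathcal N(\theta,\frac23\gamma^2\mathrm{Id})$. After projecting $\hat s$ on the span of these $x_i$, the loss is at least $|\hat\theta-\theta|^2/2$.

With independent coordinates of variance $\sigma^2$, the minimax risk over $K'$-sparse vectors of $\mathbb R^I$ is at least $c\sigma^2K'\log(e|I|/K')$ (Birgé and Massart, 2001). This gives the result. ∎

### 3.3 Hiding a Tie

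**Definition 3.2 (Family).** An *$(N,H)$-family* is a set $P$ of $N$ pairs, together with a centred Gaussian vector $U$ supported on the tips of these pairs. The vector $U$ is independent of $Z$ and may be zero. The variables $T_p(U,Z)=t_p(U)+u_p\cdot Z$ must satisfy, for every $p\in P$,
$$\operatorname{Var}T_p\le3,\qquad\sum_{p'\in P\setminus\{p\}}\frac1{\operatorname{sd}(T_{p'}\mid T_p)}\le HN .$$

In the next lemma, $Z$ is restricted to the branches used by $P$. We write $\bar\varepsilon=\sqrt{1-\varepsilon^2}$, and $\xi$ for an independent standard Gaussian vector.

**Lemma 3.1 (Hidden Tie).** There are $c_0=c_0(H)>0$ and a universal $C_0$ such that every $(N,H)$-family has the following properties.

1. With probability at least $c_0$, some $p\in P$ has $|T_p|\le1/N$.
2. If $C_0/N\le\varepsilon\le1/2$, there is a random vector $(U',Z')$, with $U'$ supported on the same tips as $U$, such that $T_p(U',Z')=0$ for some $p$ with probability at least $c_0$, and
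$$d_{TV}\big((U',\bar\varepsilon Z'+\varepsilon\xi),\,(U,Z)\big)\le C_0\,e^{-\varepsilon^2N^2/4}.$$

*Proof.* Put $\delta=1/N$. The variances of the $T_p$ lie in $[1,3]$. The number of $p$ with $|T_p|\le\delta$ therefore has mean between $c$ and $1$, and second moment at most $1+H$. The Cauchy–Schwarz inequality gives (1). We prove (2) in four steps.

*A one-dimensional perturbation.* Let $\phi_\lambda$ be the $\mathcal N(0,\lambda^2)$ density, and $\phi=\phi_1$. Fix a real Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$. The function $F_\lambda=\phi_\lambda-\chi*\phi_\lambda$ has transform $(1-\hat\chi(\omega))e^{-\lambda^2\omega^2/2}$, which vanishes on $[-1,1]$. Hence, for $\lambda\ge1$,
$$\|F_\lambda\|_{L^1}\le C\big(\|\hat F_\lambda\|_{L^2}+\|\hat F_\lambda'\|_{L^2}\big)\le Ce^{-\lambda^2/4}.$$
For real $t$, define the signed measure
$$\eta_t(dx)=\phi(x)\Big\{\delta\,\mathrm{Dirac}_{-t}(dx)-\chi\Big(\frac{x+t}\delta\Big)dx\Big\}.$$
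We have $\phi(x)\phi_\varepsilon(y-\bar\varepsilon x)=\phi(y)\phi_\varepsilon(x-\bar\varepsilon y)$. The Markov kernel $x\mapsto\bar\varepsilon x+\varepsilon\xi$ therefore sends $\eta_t$ to the measure with density $\phi(y)F_{\varepsilon/\delta}((\bar\varepsilon y+t)/\delta)$. Uniformly in $t$, its total variation norm is at most
$$C\delta\,e^{-\varepsilon^2N^2/4}. \tag{3.2}$$

*Superposing the perturbations.* Let $g(x)=(1+|x|)^{-2}$, and choose $c_1\in(0,1]$ with $c_1|\chi|\le g^2$. Define
$$G=\sum_{p\in P}g(T_p/\delta),\qquad\Pi_p(U,z)=(U,\,z-T_pu_p),\qquad\pi_p=\frac{c_1}{G\circ\Pi_p}.$$
Since $T_p\circ\Pi_p=0$, we have $\pi_p\le1$. Also $|T_{p'}\circ\Pi_p|\le|T_{p'}|+|T_p|$ and $g(|x|+|y|)\ge g(x)g(y)$. It follows that $G\circ\Pi_p\ge g(T_p/\delta)\,G$, and so
$$\sum_p\pi_p\,|\chi(T_p/\delta)|\le\sum_p\frac{g(T_p/\delta)}G=1. \tag{3.3}$$

Write $z=z^\perp+xu_p$ with $z^\perp\perp u_p$. The weight $\pi_p$ depends only on $(U,z^\perp)$. Let $\mu$ be the law of $(U,Z)$, and $\mu_p$ that of $(U,Z^\perp)$. Set
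$$\nu_p=\pi_p\,\mu_p(dU,dz^\perp)\,\eta_{t_p(U)}(dx),\qquad\nu=\mu+\sum_p\nu_p .$$
Then $\nu$ is the sum of $\{1-\sum_p\pi_p\chi(T_p/\delta)\}\mu$ and of positive measures on the hyperplanes $\{T_p=0\}$. By (3.3), $\nu$ is a positive measure.

*Concealment.* The kernel $(U,z)\mapsto(U,\bar\varepsilon z+\varepsilon\xi)$ preserves $\mu$ and acts independently on $x$ and $z^\perp$. The image of each $\nu_p$ thus has norm at most (3.2). Summing over the $N$ pairs, the image of $\nu$ is within $Ce^{-\varepsilon^2N^2/4}$ of $\mu$.

In particular, the mass of $\nu$ differs from $1$ by at most this amount, which is below $1/2$ if $C_0$ is large. We take the normalization of $\nu$ as the law of $(U',Z')$.

*Probability of a tie.* Let $q_p\ge(6\pi)^{-1/2}$ be the density of $T_p$ at zero. The hyperplanes receive $\nu$-mass
$$c_1\delta\sum_pq_p\,\mathbb E[1/G\mid T_p=0].$$
Since $\int g=2$, Definition 3.2 gives $\mathbb E[G\mid T_p=0]\le1+H$. By Jensen's inequality, the mass is at least $c/(1+H)$. ∎

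### 3.4 From Hidden Ties to Risk

Families are called *disjoint* if no branch is used by two of them. They then share no tip. We take their vectors $U$ independent, and denote their sum by $s^0$.

**Proposition 3.2 (Reduction).** Under the assumptions of Theorem 3.1, (3.1) holds with $\rho=0$. Let $J=\lceil400/c_0(H)\rceil\,d$. If there are $J$ disjoint $(N,H)$-families such that $s^0$ is supported on at most $k$ tips, then (3.1) holds with $\rho=N^2$ and $c=c(H)$.

*Proof.* Let $s\in\Theta_k$ and $\gamma=1$. By Markov's inequality, $\|\hat s-s\|\le0.8\sqrt n$ with probability at least $0.21$. Also $\|E\|\ge0.9\sqrt n$ with probability at least $0.99$. Hence
$$\mathbb P\big(\|Y-\hat s\|\ge0.1\sqrt n\big)\ge0.2.$$
The same holds under any mixture of these laws, which we call a *null mixture*.

Now take a random signal $s$ and a noise level $\varepsilon\le1/40$. Suppose that the law of $Y=s+\varepsilon M\xi$ is within $0.01$ of a null mixture. Let $\Omega$ be an event of probability at least $0.99$, independent of $\xi$. We have $\|Y-s\|\le0.05\sqrt n$ with probability at least $0.99$, so
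$$\mathbb E\big[\|\hat s-s\|^2\,\mathbf 1_\Omega\big]\ge0.17\cdot\frac n{400}\ge\frac n{2500}. \tag{3.4}$$
We apply this to three signals.

*First signal.* Take $s=\bar\varepsilon MZ$, so that $Y\sim\mathcal N(0,V)$. The set $\Theta_K$ contains a subspace of codimension $d$, so we may take $\Omega=\{\beta_K(s)^2\le100d\}$. Then $100ad+b\varepsilon^2\ge n/2500$. Letting $\varepsilon\to0$ gives $a\ge cn/d$. With Proposition 3.1, this proves the case $\rho=0$.

*Second signal.* Take $s=\bar\varepsilon(s^0+MZ)$. Then $Y$ has the law of $\bar\varepsilon s^0+MZ$, which is a null mixture. By Lemma 3.1(1) and Chebyshev's inequality, with probability at least $0.99$ there are $d$ families containing a pair with $|T_p|\le1/N$. On this event, Lemma 2.1(2) gives $\beta_K(s)^2\le d/N^2$. Letting $\varepsilon\to0$ gives $a\ge cnN^2/d$.

*Third signal.* Put $\varepsilon=C_1\sqrt{\log(ed)}/N$, where $C_1=C_1(H)\ge C_0$ is so large that $JC_0e^{-\varepsilon^2N^2/4}\le0.01$. If $\varepsilon>1/40$, then $N^2/\log(ed)$ is bounded and Proposition 3.1 suffices.

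Otherwise, modify the second signal by replacing $(U,Z)$ with $(U',Z')$, independently in each family. By Lemma 3.1(2), the law of $Y$ moves by at most $0.01$. With probability at least $0.99$, there are $d$ families containing an exact tie, and then $s\in\Theta_K$. Hence (3.4) gives $b\varepsilon^2\ge n/2500$. Since $\psi(K)\le n$, the bound on $b$ follows. ∎

### 3.5 Finding Families on a Tree

*Proof of Theorem 3.1.* By the case $\rho=0$, we may assume that $\rho$ exceeds any prescribed constant. It remains to construct $J\asymp d$ disjoint families with $N^2\ge c\rho$.

*Case (a).* Take $U=0$. Lemma 2.1(1) provides $\lfloor n/2\rfloor$ disjoint pairs, from which we form $J$ families of a common size $N\asymp n/d$. The $T_p$ are independent, so $H=1$.

*Case (c).* Take $U=0$ and mark the tips specified in the statement. Lemma 2.2 with $m=\lfloor n/(2BJ)\rfloor$ gives $J$ pieces with at least $m$ marked tips. In each, take all pairs among $m$ marked tips, so that $N\asymp(n/d)^2$. If $p'\ne p$, some terminal branch of $p'$ is not on the path of $p$. This branch contributes at least $1/(2B)$ to $\operatorname{Var}(T_{p'}\mid T_p)$. Thus $H=\sqrt{2B}$.

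*Case (b).* Here the contrasts may be strongly correlated, and we use $U$ to separate them. We shall obtain $H=2$, which fixes $J$.

We first find pieces in which the distances are polynomially comparable. Removing the $\lfloor n/2\rfloor$ oldest nodes would leave more than $n/2$ clades. Mark one tip in each. Any two marked tips then satisfy $h_{i\wedge j}\ge h_{(\lfloor n/2\rfloor)}$.

Now remove only the $J$ oldest nodes, and apply Lemma 2.2 to each of the $J+1$ remaining clades with $m_0=\lfloor n/(10J)\rfloor$. There are at least $5Jm_0$ marked tips, and at most $2Jm_0$ of them fall in undersized pieces. So at least $J$ pieces have $m_0$ or more marked tips.

Within such a piece $h_{i\wedge j}\le h_{(d)}$. The map $h\mapsto w$ is concave and vanishes at zero, so it does not increase ratios of ages. By tameness, the values $r_{ij}$ between marked tips of the piece differ by a factor of at most
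$$\{B(n/d)^B\}^{1/2}\le m_0^{C_2},\qquad C_2=C_2(B)\ge1 .$$

Next we select two groups of tips in each piece. Let $m=\lfloor\theta k/(20J)\rfloor$, where $\theta=\theta(B)\le1/4$ satisfies $2C_2\theta\{1+\log(1/\theta)\}\le1/2$. We have $3\le m\le\theta m_0$. Take a lowest node $v$ with at least $m$ marked tips of the piece below it. It has fewer than $2m$ such tips. Let $I_1$ consist of $m$ of them.

At least $m_0/2$ marked tips $j$ of the piece are not below $v$. For each of these, $r_{ij}$ takes the same value $r_j$ for all $i\in I_1$. The values $r_j$ are covered by at most
$$1+C_2\frac{\log m_0}{\log m}\le2C_2\Big(1+\log\frac{m_0}m\Big)\le\frac{m_0}{2m}$$
intervals of the form $[r,mr]$. Hence some interval $[r,mr]$ contains $r_j$ for a set $I_2$ of $m$ such tips.

Let $P=I_1\times I_2$, so that $N=m^2$. Take independent variables $U_i\sim\mathcal N(0,r^2)$ for $i\in I_1$ and $U_j\sim\mathcal N(0,r_j^2)$ for $j\in I_2$. Then $\operatorname{Var}T_{ij}\le3$, and
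$$\operatorname{sd}(T_{i'j'}\mid T_{ij})\ge\begin{cases}1&\text{if }j'\ne j,\\ r/r_j\ge1/m&\text{if }j'=j,\ i'\ne i.\end{cases}$$
The reciprocals sum to at most $2m^2$, so $H=2$. Finally, $s^0$ is supported on $2mJ\le k$ tips, and $N^2\ge c(k/d)^4$. ∎

## 4 Statistical Inference

### 4.1 The Penalized Criterion

Bastide et al. use one linear model for each identifiable allocation. They minimize the residual squared norm multiplied by $1+\operatorname{pen}(K)/d$, where
$$\operatorname{pen}(K)=A\,\frac d{d-1}\operatorname{EDkhi}\big[K+2,\,d-1,\,e^{-L_K}\big],\qquad L_K=\log|\mathcal S_K^{PI}|+2\log(K+2).$$
Here $A>1$, and $\operatorname{EDkhi}[D,N,\cdot]$ is the inverse of $x\mapsto D^{-1}\mathbb E(X_D-xX_N/N)_+$, for independent chi-squared variables $X_D$ and $X_N$. We use the first argument $K+2$ prescribed by their Theorem 4.1; their Proposition 4.1 prints $K$.

**Proposition 4.1 (Extended Range).** On every tree, minimize this criterion over all models with $d\ge\log^2n$. For every $K$ in that range, the resulting estimator satisfies
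$$\mathrm O_K\big(C(n/d)^5,\ C\psi(K)(n/d)^4\big),\qquad C=C(A).$$

*Proof.* After whitening, Theorem 2 and Proposition 3 of Baraud et al. (2009) bound the risk, for each $K$, by
$$\frac A{A-1}\Big[\Big(1+\frac{\operatorname{pen}(K)}d\Big)\beta_K(s)^2+\gamma^2\operatorname{pen}(K)\Big]+\frac{2A^2\gamma^2}{A-1}\sum_l|\mathcal S_l^{PI}|(l+2)e^{-L_l}.$$
The sum is at most $\log(n+1)\le\psi(K)$. It remains to show that $\operatorname{pen}(K)\le C\psi(K)(n/d)^4$.

By size-biasing and Markov's inequality, for $0<\theta<1$,
$$D^{-1}\mathbb E(X_D-xX_N/N)_+\le\mathbb P(X_{D+2}\ge xX_N/N)\le(1-\theta)^{-(D+2)/2}(1+\theta x/N)^{-N/2}.$$
Taking $D=K+2$, $N=d-1$ and $\theta=N/(n+2)$ gives
$$\operatorname{pen}(K)\le Cn\Big[\exp\Big\{\frac{2L_K}{d-1}+\frac{K+4}{d-1}\log\frac{n+2}{K+4}\Big\}-1\Big].$$
If $K\le n/2$, the exponent is at most $C\psi(K)/n$. If $K>n/2$, its second term is at most $1$. Moreover $e^{2L_K/(d-1)}\le C(n/d)^4$, because $|\mathcal S_K^{PI}|\le(en/d)^{2d}$ and $d\ge\log^2n$. ∎

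### 4.2 Selection with an Upper Bound on the Variance

To gain the logarithm, we insert an upper confidence bound for $\gamma$ into a penalty of the type used by Birgé and Massart (2001).

**Lemma 4.1 (Plug-in Selection).** Let $\bar\gamma\ge0$ be a possibly randomized statistic with $\mathbb P(\bar\gamma<\gamma)\le n^{-2}$. Let $(\hat K,\hat s)$ minimize $\|Y-x\|^2+64\bar\gamma^2\psi(l)$ over $0\le l\le n-1$ and $x\in\Theta_l$. Then, for every $K$,
$$\mathbb E\|\hat s-s\|^2\le C\big\{\beta_K(s)^2+\psi(K)\,\mathbb E\bar\gamma^2+\gamma^2\big\}.$$

*Proof.* The set $\Theta_l$ is a union of at most $\binom{2n-2}l\le e^{2\psi(l)}$ subspaces $S$, each of dimension at most $l+1$. Let $x\in\Theta_K$ be nearest to $s$. Let $Q_S$ be the squared norm of the projection of $E$ on $S+\mathbb Rx$. Then $\mathbb Ee^{Q_S/4}\le2^{(l+2)/2}\le e^{\psi(l)}$.

For the selected subspace,
$$2\gamma\langle E,\hat s-x\rangle\le4\gamma^2Q_S+\tfrac12\|\hat s-s\|^2+\tfrac12\|x-s\|^2.$$
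On $\{\bar\gamma\ge\gamma\}$, comparing the criterion at $\hat s$ and at $x$ therefore gives
$$\tfrac12\|\hat s-s\|^2\le\tfrac32\beta_K(s)^2+64\bar\gamma^2\psi(K)+\gamma^2\sum_{l,S}\big(4Q_S-64\psi(l)\big)_+ .$$
Since $y_+\le16e^{y/16}$, the sum has expectation at most $16\sum_le^{-\psi(l)}\le16$.

On $\{\bar\gamma<\gamma\}$, comparison with $Y\in\Theta_{n-1}$ gives $\|\hat s-s\|^2\le\gamma^2(128n+2\|E\|^2)$. By the Cauchy–Schwarz inequality, this event contributes at most $C\gamma^2$. ∎

### 4.3 A Test for Small Variance

We test the hypothesis $\gamma\ge\sigma$ by counting near ties after deconvolution. A cluster of correlated pairs could dominate such a count. To prevent this, we select the pairs with one noisy copy of the data and evaluate them with another. The duplication of Gaussian data is a classical device (Nemirovski, 2000).

**Construction.** Fix $\sigma>0$ and an integer $d$ with $\log^2n\le d\le n-1$. Apply Lemma 2.2 with all tips marked and $m=\lceil4n/d\rceil$. This gives at most $d/2$ pieces, each containing at most $50(n/d)^2$ pairs. Put
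$$\delta=10^{-5}\sigma(d/n)^2,\qquad L=\tfrac1{100}\log d,\qquad R=\sqrt{\log d},\qquad\Lambda=d^{1/20},$$
$$f_j(x)=\frac12\int_{-2}^2\Big(1-\frac{|\omega|}2\Big)e^{j\omega^2}\cos(\omega x)\,d\omega .$$
The function $f_0(x)=(\sin x/x)^2$ is nonnegative, has integral $\pi$, and exceeds $0.7$ on $[-1,1]$. We have $|f_j|\le e^{4j}$, and $\mathbb Ef_j(X)=f_0(x)$ when $X\sim\mathcal N(x,2j)$.

Draw $\zeta\sim\mathcal N(0,V)$ independently of $Y$. For each integer $j\in[0,L]$ such that $\tau=\delta\sqrt j\le\sigma/2$, proceed as follows.

1. Set $Y^\pm=Y\pm\tau\zeta$.
2. Let $P_\ell$ be the set of pairs in piece $\ell$ with $|t_p(Y^+)|\le R\delta$. Let $\nu_\ell$ be the largest number of disjoint pairs in $P_\ell$.
3. Give the piece the score $\sum_{p\in P_\ell}f_j(t_p(Y^-)/\delta)$ if $|P_\ell|\le\Lambda$, and the score $\nu_\ell$ otherwise.

The test rejects if, for some $j$, the total score is at least $d/200$.

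**Proposition 4.2 (Level and Power).** If $\gamma\ge\sigma$, the test rejects with probability at most $e^{-cd^{3/4}}$, whatever $s$. It rejects with probability at least $1-e^{-cd^{3/4}}$ if
$$\sigma^2\ge\sigma_*^2:=C\Big[\gamma^2+\Big(\frac nd\Big)^4\Big\{\frac{\gamma^2}{\log d}+\frac{\beta_K(s)^2}d\Big\}\Big].$$

*Proof.* Fix $j$ with $\tau\le\gamma$. Write $Y=s'+\tau E''$ and $s'=s+\sqrt{\gamma^2-\tau^2}\,E'$, where $E'$ and $E''$ are independent copies of $E$. Given $s'$, the vectors $Y^+$ and $Y^-$ are independent with law $\mathcal N(s',2\tau^2V)$.

Given $(s',Y^+)$, the scores are therefore independent, with means
$$W_\ell=\begin{cases}\sum_{p\in P_\ell}f_0(t_p(s')/\delta)&\text{if }|P_\ell|\le\Lambda,\\ \nu_\ell&\text{otherwise.}\end{cases}$$
The scores that remain random are bounded by $\Lambda e^{4L}\le d^{1/10}$. By Hoeffding's inequality,
$$\mathbb P\Big(\Big|\text{total score}-\sum_\ell W_\ell\Big|\ge\frac d{400}\Big)\le2e^{-cd^{4/5}}. \tag{4.1}$$

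*Level.* Suppose $\gamma\ge\sigma$, so that $\tau\le\gamma/2$. Every $t_p(s')$ and $t_p(Y^+)$ has density at most $1/(2\sigma)$. Hence $\mathbb E|P_\ell|\le R$.

Disjoint pairs are selected independently, so $\mathbb P(\nu_\ell\ge r)\le R^r/r!$. It follows that $\mathbb Ee^{\nu_\ell}\le e^{eR}=d^{o(1)}$. For large $d$,
$$\mathbb EW_\ell\le50\Big(\frac nd\Big)^2\frac{\pi\delta}{2\sigma}+\Big(\frac R\Lambda\,\mathbb E\nu_\ell^2\Big)^{1/2}\le10^{-3}.$$
Since $0\le W_\ell\le\Lambda+\nu_\ell$, taking $\theta=d^{-1/4}$ gives
$$\mathbb Ee^{\theta W_\ell}\le1+10^{-3}\theta+\theta^2\Lambda^2d^{o(1)}\le e^{\theta/500}.$$
The $W_\ell$ are independent, since the pieces share no branch. Therefore
$$\mathbb P\Big(\sum_\ell W_\ell\ge d/400\Big)\le e^{-\theta d/400+\theta d/1000}.$$
Combine this with (4.1) and sum over $j$.

*Power.* If $C$ is large, $\sigma\ge\sigma_*$ implies $\sigma\ge2\gamma$, $\gamma^2\le L\delta^2$ and $8\beta_K(s)^2/d\le\delta^2$. The index $j=\lfloor\gamma^2/\delta^2\rfloor$ is then used by the test, and $0\le\gamma^2-\tau^2\le\delta^2$.

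By Lemma 2.1(3), a point of $\Theta_K$ nearest to $s$ has at least $d/4$ disjoint tied pairs within pieces. By (2.1), at least $d/8$ of them satisfy
$$t_p(s)^2\le8\beta_K(s)^2/d\le\delta^2. \tag{4.2}$$

A Gaussian variable with mean in $[-z,z]$ and standard deviation at most $z$ lies in $[-z,z]$ with probability at least $0.34$. Apply this first to $t_p(s')$, and then to $t_p(Y^+)$ given $s'$. Each pair in (4.2) satisfies both $|t_p(s')|\le\delta$ and $|t_p(Y^+)|\le R\delta$ with probability at least $0.11$, independently of the others.

Except with probability $e^{-cd}$, at least $d/80$ pairs do so. In that case $\sum_\ell W_\ell\ge0.7\,d/80>d/200+d/400$, and (4.1) completes the proof. ∎

### 4.4 The Optimal Oracle Inequality

**Theorem 4.1 (Upper Bound).** On every tree there is an estimator such that, for all $s\in\mathbb R^n$ and $\gamma>0$,
$$\mathbb E\|\hat s-s\|^2\le C\min_{K:\ d\ge\log^2n}\Big[\Big(\frac nd\Big)^5\beta_K(s)^2+\gamma^2\psi(K)\Big\{1+\frac{(n/d)^4}{\log(ed)}\Big\}\Big].$$

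*Proof.* Let $D=\min_p|t_p(Y)|$, the minimum being over all pairs. Run the tests for every admissible $d$ and every $\sigma\in2^{\mathbb Z}\cap[D,n^4D]$. Let $\bar\gamma$ be the smallest $\sigma$ at which a test rejects, or $n^4D$ if none does.

A union bound gives $\mathbb P(D<\gamma n^{-4})\le n^{-2}/2$. Outside this event, $\bar\gamma<\gamma$ requires a false rejection at some $\sigma\in2^{\mathbb Z}\cap[\gamma n^{-4},\gamma)$. There are $O(n\log n)$ such tests, each of level at most $\exp(-c\log^{3/2}n)$. Hence $\mathbb P(\bar\gamma<\gamma)\le n^{-2}$.

Fix $K$, and let $\sigma$ be the element of $2^{\mathbb Z}$ in $[\sigma_*,2\sigma_*)$. The independent contrasts of the pairs in (4.2) show that $\mathbb P(D>\sigma)\le e^{-cd}$ and $\mathbb ED^4\le C\sigma_*^4$. If $D\le\sigma$ and the test at $(d,\sigma)$ rejects, then $\bar\gamma\le\sigma$. Therefore
$$\mathbb E\bar\gamma^2\le4\sigma_*^2+Cn^8\sigma_*^2\,e^{-cd^{3/4}}\le C\sigma_*^2 .$$
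Lemma 4.1 and $\psi(K)\le n$ give the bound. Averaging over $\zeta$ removes the randomization without increasing the risk. ∎

**Corollary 4.1 (Limits of Improvement).** On $B$-tame trees, consider estimators whose risk on $\Theta_l$ is $O(\psi(l)\gamma^2)$, uniformly in $l\le n/2$. As $n\to\infty$, their best possible coefficients are given by (1.2). In particular, for $1\le K\le n-2$:

1. a bounded leading constant is attainable if and only if $d\gtrsim n$;
2. the known-variance remainder $O(\psi(K))$ is attainable if and only if $d\gtrsim n/(\log n)^{1/4}$;
3. the remainder $O(K\log n)$ is attainable if and only if $d\gtrsim n/(\log n)^{1/2}$.

*Proof.* Such estimators are useful on $\Theta_{\lfloor\kappa n\rfloor}$ for a small fixed $\kappa>0$. Apply Theorems 3.1(b) and 4.1. ∎

**Remark 4.1.** Theorem 3.1 also covers $d<\log^2n$, where we have no matching upper bound. We have not determined whether the logarithmic loss in Proposition 4.1 comes from the penalized criterion or from its analysis.

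## 5 Case Study: A Comb with Widely Separated Ages

The count (1.1) is the same for all binary trees. The optimal oracle inequality is not, as the following example shows.

Consider the comb in which tip $j$ is sister to the clade $\{1,\dots,j-1\}$. Then $r_{ij}=r_j$ for all $i<j$. Choose the ages so that $r_{j+1}\ge n^4r_j$.

**Proposition 5.1 (Smaller Exponents).** On this comb, one estimator satisfies
$$\mathrm O_K\big(C(n/d)^3,\ C\psi(K)(n/d)^2\big)$$
for all $K$ with $d\ge\log^2n$.

*Proof.* For $j\ge2$, let $D_j=\min_{i<j}|Y_j-Y_i|/r_j$. Write $D_{(l)}$ for the $l$-th smallest of these values, and set
$$\bar\gamma=\min_{\log^2n\le d\le n-1}\ 500\,\frac nd\,D_{(\lceil d/8\rceil)}.$$

*Coverage.* By scaling, take $\gamma=1$. Fix $d$ and put $\delta=d/(500n)\ge n^{-2}$. Let $g_j$ be the number of gaps between consecutive order statistics of $Y_1,\dots,Y_n$ whose length lies in $[r_j/n^3,3r_j]$. These ranges are disjoint, so $\sum_jg_j\le n$.

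Consider the $\delta r_j$-neighbourhood of the sample and an interval of length $r_j$. The sample points whose neighbourhoods meet the interval span a length of at most $3r_j$. The intersection therefore has measure at most
$$2\delta r_j(1+g_j)+n\cdot r_j/n^3\le\delta r_j(3+2g_j).$$
The same bound holds for the neighbourhood of $Y_1,\dots,Y_{j-1}$, which is smaller.

Given $Y_1,\dots,Y_{j-1}$, the variable $Y_j$ is Gaussian with variance at least $r_j^2/2$. The suprema of its density over consecutive intervals of length $r_j$, starting from its mode, sum to at most $3/r_j$. Hence
$$p_j:=\mathbb P(D_j\le\delta\mid Y_1,\dots,Y_{j-1})\le3\delta(3+2g_j),$$
and $\sum_jp_j\le15n\delta=0.03\,d$ almost surely.

Successive conditioning shows that $\exp\sum_j\{\mathbf 1(D_j\le\delta)-(e-1)p_j\}$ has expectation at most one. Thus $\mathbb P(D_{(\lceil d/8\rceil)}\le\delta)\le e^{-d/16}$. Summing over $d$ gives $\mathbb P(\bar\gamma<\gamma)\le n^{-2}$.

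*Size.* By Lemma 2.1(3), a point of $\Theta_K$ nearest to $s$ has a set $F$ of $\lceil d/4\rceil$ disjoint tied pairs. Their larger endpoints are distinct, so
$$D_{(\lceil d/8\rceil)}^2\le\frac8d\sum_{p\in F}t_p(Y)^2.$$
By (2.1), $\mathbb E\bar\gamma^2\le C(n/d)^2\{\gamma^2+\beta_K(s)^2/d\}$. Lemma 4.1 completes the proof. ∎

This estimator is useful on $\Theta_{\lfloor\kappa n\rfloor}$ for a small $\kappa>0$, so tameness cannot be removed from Theorem 3.1(b). It also shows that Theorem 3.1(a) is sharp for the leading constant, and sharp up to a factor $\log(ed)$ for the remainder. For $K\ge1$ and $d\ge\log^2n$, the optimal leading constant among such estimators thus lies between the orders $(n/d)^3$ and $(n/d)^5$ on every binary ultrametric tree, and both extremes occur.
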